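# Learning without Recall in Arbitrary Directed Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Agents on a directed network receive private signals about an unknown state and observe their neighbors' beliefs. The benchmark for each agent is a Bayesian observer who sees the signals of all her ancestors. Known memoryless log-linear rules reach this benchmark on strongly connected networks, but elsewhere they waste the signals of all downstream agents. We show that time-varying rules avoid most of this loss. On circles with attached trees, and on a larger class of networks, every agent can asymptotically act as a Bayesian who sees all upstream signals, except possibly her own. On this class we determine exactly which sets of agents can reach the benchmark together. On every digraph, all agents can simultaneously act as Bayesians who see the signals of at least a third of their ancestors, and no fraction above one half is possible. One more period of recall yields exact posteriors and the full benchmark on every digraph. The guarantees cover both learning rates and error exponents.

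## I. Introduction & Background

Suppose that each member of a network keeps one belief about an unknown state, and revises it using only her newest signal and the current beliefs of her neighbors. This belief has two jobs. It must summarize what she has learned, and it must tell her observers what is new. The jobs conflict, because an observer who has forgotten the previous report cannot separate new evidence from evidence she has already counted.

Rahimian and Jadbabaie [1] studied networks in which every agent has at most one neighbor. These are rooted trees whose root may be replaced by a circle of length $l$. Their agents apply Bayes' rule with the neighbor's belief as the prior, and all learn at rate $(1/l)R^{\mathrm{circle}}$, where $R^{\mathrm{circle}}$ is the rate of an observer of the whole circle. Their benchmark $R_i^{\mathcal G}$ is the rate of an observer of all ancestors of agent $i$. The rule falls short of it by the factor $1/l$, and also because the signals received in the trees contribute nothing. The same authors consider time-varying log-linear rules in [2].

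The first loss is now understood. On strongly connected networks with self-weights, geometric averaging learns at a weighted average of the individual divergences [3], [4]. Reweighting the likelihoods recovers the centralized rate and error exponent [5]. Recent work on such networks concerns the constant factors in the error probability [6], [7].

The second loss has remained. Without strong connectivity, the limiting beliefs under the usual averaging rules are dictated by the source components, an effect called mind control [8], [9]. The min-rule [10] guarantees the divergence of the best single ancestor. On a directed path of identical agents, all these guarantees equal the rate of one isolated agent.

We improve the theorem of [1] in three steps.

1. On a class containing all networks of [1] and all networks in which every agent lies on a circle, a memoryless rule gives each agent the Bayesian rate for all her ancestors, except possibly herself. We characterize the sets of agents that can attain the full benchmark together (Theorem 1). On a path of identical agents, the $i$-th agent learns at least $i-1$ times as fast as in [1].
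2. On every digraph, a memoryless rule gives each agent the Bayesian rate for at least a third of her ancestors (Theorem 2). For identical agents this is at least $R_i^{\mathcal G}/3$, whatever the size of the network.
3. On every digraph, a rule with one more period of recall gives all agents the full rate $R_i^{\mathcal G}$ (Theorem 3). The extra period is necessary.

As in [3]–[5], an agent may use her own current belief. Without it the rate in [1] cannot be improved (Remark 1). Our rules do not depend on the signal structures, but they need a common clock, and their exponents depend on the graph and may be negative or large.

We borrow two tools. Commutators of local operations have been used to realize nonlocal maps in control theory [11]–[13] and to compute through occupied registers [14]. Negative weights are a familiar remedy for double counting [15], [16]. The difficulty here is that new signals keep entering the registers, and each register must be an accurate belief at all times.

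Section II gives the model, and Section III relates an agent's performance to the weights she puts on signals. Section IV treats memoryless rules, Section V adds one period of recall, and Section VI concludes.

## II. The Model

*Notation:* We write $[n]=\{1,\dots,n\}$, $e_i$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean and operator norms.

The network is a digraph $\mathcal G=([n],\mathcal E)$ without loops. Agent $i$ observes her neighbors $\mathcal N(i)=\{j:(j,i)\in\mathcal E\}$. Her set of *ancestors* $\mathcal A(i)$ consists of $i$ and all agents with a directed path to $i$. An agent is *cyclic* if she lies on a directed circle, possibly of length two, and *acyclic* otherwise.

A matrix $M$ is *local* if $M_{ij}=0$ for $j\notin\mathcal N(i)\cup\{i\}$. Let $\mathfrak A$ be the space of matrices with $M_{ij}=0$ for $j\notin\mathcal A(i)$. It contains the local matrices and is closed under products.

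### A. Signals

The state is drawn from a finite set $\Theta$ according to a prior $\nu>0$. At each time $t\ge0$, agent $i$ receives a signal $s_{i,t}$ from a finite set, with law $\ell_i(\cdot\mid\theta)>0$ in state $\theta$. Given the state, all signals are independent. For $\mathcal B\subset[n]$ put

$$R(\mathcal B,\theta)=\min_{\check\theta\ne\theta}\sum_{j\in\mathcal B}D_{KL}\big(\ell_j(\cdot\mid\theta)\,\|\,\ell_j(\cdot\mid\check\theta)\big),$$

$$E(\mathcal B)=\min_{\theta\ne\check\theta}\ \max_{0\le\tau\le1}\ -\sum_{j\in\mathcal B}\log\sum_s\ell_j(s\mid\theta)^{1-\tau}\ell_j(s\mid\check\theta)^{\tau}.$$

The benchmark of [1] is $R_i^{\mathcal G}(\theta)=R(\mathcal A(i),\theta)$. By Chernoff's theorem [17, Theorem 11.9.1], applied to each pair of states, $E(\mathcal B)$ is the best error exponent of any decision based on the signals of $\mathcal B$. Thus $E(\mathcal A(i))$ bounds the error exponent of agent $i$ under any protocol, with any amount of memory.

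### B. Beliefs

A *memoryless rule* starts from $\mu_{i,-1}=\nu$ and has the log-linear form

$$\mu_{i,t}(\theta)\ \propto\ \nu(\theta)\,\ell_i(s_{i,t}\mid\theta)^{\gamma_i(t)}\prod_{j\in\mathcal N(i)\cup\{i\}}\left(\frac{\mu_{j,t-1}(\theta)}{\nu(\theta)}\right)^{a_{ij}(t)},\tag{1}$$

with deterministic real exponents. The rule of [1] is a special case. Fix states $\theta\neq\check\theta$ and let

$$r_{i,t}=\log\frac{\ell_i(s_{i,t}\mid\theta)}{\ell_i(s_{i,t}\mid\check\theta)},\qquad x_{i,t}=\log\frac{\mu_{i,t}(\theta)\,\nu(\check\theta)}{\mu_{i,t}(\check\theta)\,\nu(\theta)}.$$

Then (1) reads $x_t=A_tx_{t-1}+\Gamma_tr_t$, where $A_t$ is an arbitrary local matrix and $\Gamma_t$ is an arbitrary diagonal matrix. Hence

$$x_t=\sum_{q=0}^t w(t,q)\,r_q,\qquad w(t,q)=\Phi(t,q)\Gamma_q,\qquad\Phi(t,q)=A_t\cdots A_{q+1}.\tag{2}$$

We say that agent $i$ *pools* the set $\mathcal B$ if

$$\sum_{q=0}^t\sum_{j=1}^n\big|w_{ij}(t,q)-\mathbb 1\{j\in\mathcal B\}\big|=o(t),$$

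and that she is *efficient* if she pools $\mathcal A(i)$.

Let $p_{i,t}$ be the probability that the true state is not the unique maximizer of $\mu_{i,t}$. The *error exponent* of agent $i$ is $\liminf_t-\frac1t\log p_{i,t}$.

## III. The Case of a Single Log-Linear Agent

A learning rate alone can be inflated by raising beliefs to a power [6]. Pooling cannot be obtained in this way. We show that it implies Bayesian performance, and that the optimal error exponent can force it.

### A. Exponentially Fast Learning

Suppose that $i$ pools $\mathcal B$. The $r_{j,q}$ are bounded, so uniformly over all signal sequences

$$x_{i,t}=\sum_{j\in\mathcal B}\sum_{q\le t}r_{j,q}+o(t).\tag{3}$$

By the strong law of large numbers, in state $\theta$ the ratio $x_{i,t}/t$ converges almost surely to the sum of the divergences over $\mathcal B$. Moreover, $\mu_{i,t}(\theta)\le\mu_{i,t}(\check\theta)$ forces the double sum in (3) to be at most $o(t)$. By Markov's inequality, for each $\tau\in[0,1]$ this has probability at most
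$$e^{o(t)}\prod_{j\in\mathcal B}\big(\mathbb E_\theta\, e^{-\tau r_{j,0}}\big)^{t+1}.$$
Optimizing $\tau$ and summing over pairs of states gives the following.

**Lemma 1.** *If agent $i$ pools $\mathcal B$, then $-\frac1t\log(1-\mu_{i,t}(\theta))\to R(\mathcal B,\theta)$ almost surely in state $\theta$, and her error exponent is at least $E(\mathcal B)$. In particular, an efficient agent has rate $R_i^{\mathcal G}(\theta)$ and the optimal error exponent $E(\mathcal A(i))$.*

### B. Optimal Decisions Require Equal Weights

In the *binary symmetric model*, $\Theta=\{\pm1\}$, the prior is uniform, and each signal is in $\{\pm1\}$ and equals the state with probability $p\in(\frac12,1)$. Put $\kappa=\frac12\log\frac p{1-p}$ and $E_1=-\log\big(2\sqrt{p(1-p)}\big)$, so that $E(\mathcal B)=|\mathcal B|E_1$.

Fix $i$ and $t$. List the $N=(t+1)|\mathcal A(i)|$ signals of the ancestors as $s_1,\dots,s_N$, and their weights in (2) as $w_1,\dots,w_N$. In state $+1$ the agent errs when $\sum_kw_ks_k\le0$. Define

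$$\delta_t=\min_{c\ge0}\frac1N\sum_k|1-cw_k|.$$

Linear programming duality provides $u\in[-1,1]^N$ with $\sum_kw_ku_k\le0$ and $\sum_ku_k=N\delta_t$. For $0<\eta\le\frac12$, let $Q$ make the $s_k$ independent with means $\eta u_k$.

Under $Q$, the variables $\xi_k=s_k-\eta u_k$ are centered, with $|\xi_k|\le\frac32$ and $\mathbb E\xi_k^2\ge\frac34$. Thus $\mathbb E\xi_k^4\le3(\mathbb E\xi_k^2)^2$, and $Y=\sum_kw_k\xi_k$ satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Hölder and Cauchy–Schwarz inequalities give

$$(\mathbb EY^2/3)^{1/2}\le\mathbb E|Y|=2\,\mathbb EY^-\le2\big(\mathbb EY^2\cdot Q(Y<0)\big)^{1/2}.$$

So $Q(Y\le0)\ge\frac1{12}$, which also holds if $Y\equiv0$. The event $Y\le0$ implies an error.

The law in state $+1$ is $P(s)=2^{-N}\exp(-NE_1+\kappa\sum_ks_k)$, while $Q(s)=2^{-N}\prod_k(1+\eta u_ks_k)$. Therefore

$$\log\frac{P(s)}{Q(s)}\ge-NE_1+\sum_k(\kappa-\eta u_k)s_k.$$

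Under $Q$, the last sum has mean at least $N(\kappa\eta\delta_t-\eta^2)$ and variance $O(N)$. By Chebyshev's inequality it is within $O(\sqrt N)$ of its mean outside an event of probability $\frac1{24}$. Hence

$$p_{i,t}\ge\exp\big(-NE_1+N(\kappa\eta\delta_t-\eta^2)-O(\sqrt N)\big).$$

If $\delta_t\ge\delta>0$ infinitely often, the choice $\eta=\min\{\frac12,\frac{\kappa\delta}2\}$ shows that the error exponent is below $E(\mathcal A(i))$.

An agent with the optimal exponent therefore has $\delta_t\to0$, and the minimizer $c_i(t)$ is positive for large $t$. Set $c_i(t)=1$ for the remaining times and agents, and let $C_t=\operatorname{diag}(c_i(t))$. The vectors $C_tx_t$ follow the memoryless rule $(C_tA_tC_{t-1}^{-1},\,C_t\Gamma_t)$. This proves:

**Lemma 2.** *If a memoryless rule gives all agents of a set $\mathcal S$ their optimal error exponents in the binary symmetric model, then some memoryless rule makes all of them efficient.*

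## IV. Memoryless Network Updates

The path $1\to2\to3$ shows the mechanism. Start with $x_1=x_2$. For a while, agents 1 and 3 add their new signals, while agent 2 *subtracts* hers. Then $x_1-x_2$ is exactly the new evidence of agents 1 and 2. Now perform the two local steps

$$(x_2,x_3)\leftarrow\big(x_2+\tfrac1\eta(x_1-x_2),\ x_3-\eta x_2\big),\qquad(x_2,x_3)\leftarrow(x_1,\ x_3+\eta x_2).$$

They add this evidence to $x_3$ and restore $x_1=x_2$. If $\eta$ is small, and the new evidence divided by $\eta$ is small relative to the old evidence, every belief stays accurate throughout. We first turn this into a general principle.

### A. From Projections to Update Rules

A *local factorization* of $M$ is a product $M=L_m\cdots L_1$ of local matrices. Its *stages* are the products $L_h\cdots L_1$ for $0\le h\le m$.

For $i\ne j$ let $T_{ij}(c)=I+ce_ie_j^\top$. For distinct $i,k,j$,

$$T_{ij}(ab)=T_{ik}(a)\,T_{kj}(b)\,T_{ik}(-a)\,T_{kj}(-b).$$

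Take $|a|=|b|$ and induct on the distance from $j$ to $i$. For $j\in\mathcal A(i)\setminus\{i\}$, this writes $T_{ij}(c)$ as a product of at most $4^n$ local matrices, each tending to $I$ as $c\to0$.

Now apply Gauss–Jordan elimination without pivoting to a matrix $M\in\mathfrak A$ near $I$. A nonzero entry $(i,j)$ is cleared by some $T_{ij}(c)$ with $j\in\mathcal A(i)$, so the elimination stays in $\mathfrak A$. As $M\to I$, the multipliers tend to $0$ and the final diagonal matrix tends to $I$. Thus for every $\eta>0$, each $M\in\mathfrak A$ close enough to $I$ has a local factorization of length at most $n^24^n+1$ whose stages are within $\eta$ of $I$.

Let $\Pi\in\mathfrak A$ be a projection, meaning $\Pi^2=\Pi$. Then

$$\tfrac12(I+\Pi)=\big(\Pi+2^{-1/K}(I-\Pi)\big)^K.$$

The matrix raised to the power $K$ fixes the range of $\Pi$ pointwise and tends to $I$ as $K\to\infty$. Factoring each of its $K$ copies, we obtain:

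**Lemma 3.** *For every projection $\Pi\in\mathfrak A$ and $\eta\in(0,1]$, the matrix $\frac12(I+\Pi)$ has a local factorization whose stages $B$ satisfy $\|Bv-v\|\le\eta\|v\|$ for all $v$ in the range of $\Pi$. Its length and the norms of its stages are bounded whenever $\|\Pi\|$ and $1/\eta$ are bounded.*

Suppose next that projections $\Pi(z)\in\mathfrak A$ and diagonal matrices $G(z)$ are continuously differentiable in $z\ge1$, and that $\Pi(z)G(z)\to W$ as $z\to\infty$. We construct a rule whose weights approach $W$.

For a nondecreasing sequence $z_k\to\infty$, write $\Pi_k=\Pi(z_k)$, $G_k=G(z_k)$ and $M_k=\frac12(I+\Pi_k)$. Factor $M_k$ by Lemma 3 with $\eta=1/z_k$. Choose the sequence to grow so slowly that:

- $\Delta_k:=\|\Pi_k-\Pi_{k-1}\|=o(1/k)$;
- $\|\Pi_k\|$, $\|G_k\|$, the length of the factorization and the norms of its stages are all $O(k^{1/4})$.

To do so, wait at the integer $z=h$ until $k^{1/4}$ exceeds the bounds for $z\in[1,h+1]$. Then move to $h+1$ in steps with $\Delta_k\le1/(k\log k)$. The move ends because $\Pi$ is Lipschitz on $[h,h+1]$ and $\sum1/(k\log k)=\infty$.

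The rule runs in epochs $k=1,2,\dots$. Epoch $k$ begins with $k$ *listening* periods, in which $A_t=I$ and $\Gamma_t=G_k$. It ends with *exchange* periods, in which $\Gamma_t=0$ and $A_t$ runs through the factors of $M_k$.

For a listening period $q$ in the first $k$ epochs, let $v_k(q)$ be the value of $w(t,q)$ at the end of epoch $k$. Summing over these $q$, define

$$\alpha_k=\sum_q\|\Pi_kv_k(q)-W\|,\qquad\beta_k=\sum_q\|(I-\Pi_k)v_k(q)\|,\qquad\sigma_k=\sum_q\|v_k(q)\|.$$

We have $v_k(q)=M_kG_k$ for $q$ in epoch $k$, and $v_k(q)=M_kv_{k-1}(q)$ for earlier $q$. Since $\Pi_kM_k=\Pi_k$ and $(I-\Pi_k)M_k=\frac12(I-\Pi_k)$,

$$\begin{aligned}\alpha_k&\le\alpha_{k-1}+\Delta_k\sigma_{k-1}+k\|\Pi_kG_k-W\|,\\ \beta_k&\le\tfrac12\beta_{k-1}+\Delta_k\sigma_{k-1}+O(k^{3/2}),\\ \sigma_k&\le\alpha_k+\beta_k+k^2\|W\|.\end{aligned}\tag{4}$$

Put $U_k=\max\{1,\max_{h\le k}\sigma_h/h^2\}$. Because $\sum_{h\le k}\Delta_hh^2=o(k^2)$, iterating the first two inequalities gives $\alpha_k+\beta_k\le o(k^2)U_k$. The third then gives $\sigma_k/k^2\le\|W\|+o(1)U_k$, so $U_k$ is bounded. Returning to (4), we get $\alpha_k=o(k^2)$ and $\beta_k=O(k^{3/2})$.

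Finally, let $t$ be any period of epoch $k$, so that $t\ge k(k-1)/2$. If $q$ is a listening period of an earlier epoch, then $w(t,q)=Bv$, where $v=v_{k-1}(q)$ and $B$ is the current stage of $M_k$. Write

$$Bv-W=(B-I)\Pi_kv+(\Pi_kv-W)+B(I-\Pi_k)v.$$

Summed over these $q$, the norms total at most

$$z_k^{-1}\big(\alpha_k+k^2\|W\|\big)+\alpha_k+2\|B\|\beta_k=o(k^2).$$

The listening periods of epoch $k$ contribute $O(k^{3/2})$ to $\sum_q\|w(t,q)-W\|$. There have been $O(k^{5/4})$ exchange periods, and each contributes $\|W\|$. We have proved:

**Lemma 4.** *Let projections $\Pi(z)\in\mathfrak A$ and diagonal matrices $G(z)$ be continuously differentiable in $z\ge1$, with $\Pi(z)G(z)\to W$. Then some memoryless rule satisfies $\sum_{q\le t}\|w(t,q)-W\|=o(t)$. In particular, if row $i$ of $W$ is the indicator of $\mathcal B$, then agent $i$ pools $\mathcal B$.*

Both applications use

$$\Pi=J+JH(I-J),\qquad J,H\in\mathfrak A,\quad J^2=J.\tag{5}$$

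This is a projection because $J\Pi=\Pi$. The entries of $\Pi$ and $G=\operatorname{diag}(g_j)$ will be Laurent polynomials in $z$.

### B. Directed Circles, Rooted Trees and Hybrid Structures

Call $\mathcal G$ a *generalized hybrid* if every acyclic agent has at most one neighbor and no cyclic agent observes an acyclic one. Links among the cyclic agents are unrestricted, and these agents may form many strongly connected components. Every network of [1] is a generalized hybrid. The *depth* of an acyclic agent $i$ is the number of acyclic agents in $\mathcal A(i)$.

*Construction:* Let $\mathcal S$ contain no two acyclic agents joined by an edge. The *leaders* are the acyclic members of $\mathcal S$, together with one agent from each strongly connected component of size at least two. All other agents are *followers*. Define $\rho(i)$ as follows:

- if $i$ is a leader, $\rho(i)=i$;
- if $i$ is cyclic, $\rho(i)$ is the leader of her component;
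- if $i$ is an acyclic follower with neighbor $j$, $\rho(i)=\rho(j)$;
- if $i$ is a follower without neighbors, $\rho(i)=0$, with the conventions $x_0=0$ and $\mathcal A(0)=\varnothing$.

For a follower $j$, put $g_j=1/h_j$, where

$$h_j=\begin{cases}z&\text{if $j$ is cyclic},\\-1&\text{if $j$ observes an acyclic leader},\\1/z&\text{otherwise.}\end{cases}$$

For a leader $a$, put $h_a=0$. Let $g_a=1$ if she is acyclic, and $g_a=-1/((c_a-1)z)$ if her component has size $c_a\ge2$.

Use (5) with $(Jx)_i=x_{\rho(i)}$ and $H_{ij}=h_j\mathbb 1\{j\in\mathcal A(i)\}$. Writing $b=\rho(i)$, we have

$$(\Pi x)_i=x_b+\sum_{j\in\mathcal A(b)}h_j\,(x_j-x_{\rho(j)}).$$

Thus $(\Pi G)_{ij}=\mathbb 1\{j\in\mathcal A(b)\}$ for every follower $j$. For a leader $a$,

$$(\Pi G)_{ia}=g_a\Big(\mathbb 1\{a=b\}-\sum_{j\in\mathcal A(b):\ \rho(j)=a}h_j\Big).\tag{6}$$

There are four cases.

- If $a\notin\mathcal A(b)$, the sum is empty, since $\rho(j)=a$ implies $a\in\mathcal A(j)$. So (6) is $0$.
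- If $a\in\mathcal A(b)$ is cyclic, her whole component lies in $\mathcal A(b)$. The bracket is $-(c_a-1)z+O(1)$, so (6) tends to $1$.
- If $a=b$ is acyclic, the only term of the sum is $h_a=0$. So (6) equals $1$.
- If $a\in\mathcal A(b)\setminus\{b\}$ is acyclic, every agent downstream of $a$ is acyclic and has one neighbor. Hence exactly one member of $\mathcal A(b)$ observes $a$. She is a follower by the assumption on $\mathcal S$, and contributes $-1$ to the sum. The other terms are $O(1/z)$, so (6) tends to $1$.

By Lemma 4, there is a rule under which every agent $i$ pools $\mathcal A(\rho(i))$. All cyclic agents and all members of $\mathcal S$ are then efficient. If $\mathcal S$ consists of the agents of odd depth, then every agent of even depth observes a leader and pools $\mathcal A(i)\setminus\{i\}$.

*Obstruction:* Let $(a,b)$ be an edge between acyclic agents, and suppose that some memoryless rule makes both efficient. No third agent lies on a walk from $a$ to $b$, so restriction to the rows and columns $\{a,b\}$ respects products in $\mathfrak A$. For these $2\times2$ blocks and $q\le u\le t$, equation (2) gives

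$$w(t,q)=\Phi(t,u)\,w(u,q),\qquad w(t,u)=\Phi(t,u)\,\Gamma_u.\tag{7}$$

Let $V=\begin{pmatrix}1&0\\1&1\end{pmatrix}$ and fix $\varepsilon>0$. Call $q\le t$ *good for $t$* if $\|w(t,q)-V\|\le\varepsilon$. By efficiency, all but $o(t)$ values of $q$ are good. For large $t$ we can therefore choose $u\in[t/2,t]$ good for $t$, and then $q\le u$ good for both $u$ and $t$.

Letting $\varepsilon\to0$ gives triples along which all three weight matrices in (7) tend to $V$. Since $V$ is invertible, the first identity yields $\Phi(t,u)\to I$. The second then yields $\Gamma_u\to V$. This is impossible, because $\Gamma_u$ is diagonal.

Together with Lemmas 1 and 2, the construction and the obstruction establish our first theorem.

**Theorem 1.** *Let $\mathcal G$ be a generalized hybrid.*

*(a) There is a memoryless rule, depending only on $\mathcal G$, under which all cyclic agents and all agents of odd depth are efficient, and every other agent $i$ pools $\mathcal A(i)\setminus\{i\}$. For every signal structure, the former learn at rate $R_i^{\mathcal G}(\theta)$ and the latter at rate $R(\mathcal A(i)\setminus\{i\},\theta)$.*

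*(b) For $\mathcal S\subset[n]$ the following are equivalent:*

1. *no edge joins two acyclic members of $\mathcal S$;*
2. *some memoryless rule makes every member of $\mathcal S$ efficient;*
3. *in the binary symmetric model, some memoryless rule gives every member of $\mathcal S$ her optimal error exponent.*

**Remark 1.** *On a network of [1], every pooled set in (a) contains the root circle. Every rate is therefore at least $R^{\mathrm{circle}}$, for all signal structures. With identical agents, an agent at depth $d$ below a circle of length $l$ learns at least $l+d-1$ times as fast as in [1].*

*The use of one's own belief is essential. If agents with a neighbor ignore their own beliefs, then on these networks $\mu_{i,t}$ depends on only $t+1$ signals, and the rule of [1] already computes the posterior given them.*

**Remark 2.** *If every agent lies on a circle, then all agents are efficient simultaneously, however the components are linked. On such networks, the loss of downstream signals found in [8], [9] is not forced by lack of recall.*

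### C. Generalization to Arbitrary Digraphs

Let $\mathcal G$ now be arbitrary. A leader will collect the signals of upstream followers. A follower will recover the signals of upstream leaders by combining their beliefs. These beliefs overlap, but the overlap can be cancelled by giving up at most one leader per upstream follower.

*Roles:* Process the strongly connected components in topological order, upstream first. Consider a component $\mathcal C$ with common ancestor set $\mathcal A$. Suppose that $\mathcal A\setminus\mathcal C$ contains $\lambda$ leaders and $\varphi$ followers, and put

$$d=\max\{\varphi+|\mathcal C|-1,\ 1\}.$$

If $d\ge|\mathcal A|/3$, make one member of $\mathcal C$ a leader and the others followers. Otherwise make all members followers.

For a leader $a\in[n]$, let $f_a\in\{0,1\}^n$ be the indicator of the followers in $\mathcal A(a)$. Define

$$g_a=\begin{cases}1&\text{if }f_a=0,\\z^{-a}&\text{if }f_a\ne0,\end{cases}\qquad y_a=g_ae_a+f_a.$$

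We now choose row $i$ of $J$, supported on the leaders in $\mathcal A(i)$, so that $\sum_aJ_{ia}y_a$ tends to the indicator of a large set $\mathcal B(i)$.

*Components with a leader:* If $a$ is the leader of $\mathcal C$, give every $i\in\mathcal C$ the row $e_a^\top$. The vector $y_a$ tends to $f_a$ if $f_a\ne0$, and equals $e_a$ otherwise. In both cases the limit is the indicator of $d\ge|\mathcal A|/3$ ancestors.

*Components without a leader:* Scan the $\lambda$ leaders of $\mathcal A$ in decreasing order of their labels. Place $a$ in a set $\mathcal K$ if $f_a$ is not in the span of the vectors scanned earlier. All these vectors are supported on the $\varphi$ followers of $\mathcal A\setminus\mathcal C$, so $|\mathcal K|\le\varphi$.

Each leader $a\in\mathcal A\setminus\mathcal K$ satisfies $f_a=\sum_{b\in\mathcal K,\,b>a}c_{ab}f_b$, with coefficients independent of $z$. For these $b$ we have $g_b/g_a\to0$, and so

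$$\frac1{g_a}\Big(y_a-\sum_bc_{ab}y_b\Big)=e_a-\sum_bc_{ab}\frac{g_b}{g_a}e_b\ \longrightarrow\ e_a.\tag{8}$$

Sum the left side of (8) over the leaders in $\mathcal A\setminus\mathcal K$. If $\mathcal K\ne\varnothing$, also add $y_{b_0}$ for one $b_0\in\mathcal K$. This last vector tends to the indicator of a nonempty set of followers. For every $i\in\mathcal C$, let $J_{ia}$ be the coefficient of $y_a$ in the resulting combination.

The limit is the indicator of a set $\mathcal B(i)\subset\mathcal A$. Since $|\mathcal A|=\lambda+\varphi+|\mathcal C|\le\lambda+d+1$ and $d<|\mathcal A|/3$,

$$|\mathcal B(i)|\ge\lambda-\max\{\varphi-1,0\}\ge\lambda-d+1\ge|\mathcal A|-2d>|\mathcal A|/3.$$

*The projection:* The matrix $J$ lies in $\mathfrak A$, its follower columns vanish, and its row at each leader $a$ is $e_a^\top$. Hence $J^2=J$. Also $\|J\|=O(z^n)$.

Let $F\in\mathfrak A$ have row $f_a^\top$ at each leader $a$ and zero rows elsewhere. Use (5) with $H=z^{-2n-1}F$, and put $g_j=z^{2n+1}$ for every follower $j$. Then

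$$\Pi Ge_j=JFe_j\quad\text{for a follower }j,\qquad\Pi Ge_a=g_aJe_a+O(1/z)\quad\text{for a leader }a.$$

So row $i$ of $\Pi G$ equals $\sum_aJ_{ia}y_a^\top+O(1/z)$, which tends to the indicator of $\mathcal B(i)$. Lemma 4 now supplies the rule.

In the other direction, on the network $1\to2$ an agent who pools more than half of her ancestors is efficient. Theorem 1(b) forbids this for both agents together. We conclude:

**Theorem 2.** *On every digraph $\mathcal G$ there is a memoryless rule, depending only on $\mathcal G$, under which each agent $i$ pools a set $\mathcal B(i)\subset\mathcal A(i)$ with*

$$|\mathcal B(i)|\ge\tfrac13|\mathcal A(i)|.$$

*If the agents have identical signal structures, each of them learns at rate at least $\frac13R_i^{\mathcal G}(\theta)$ and has error exponent at least $\frac13E(\mathcal A(i))$. The pooling statement is false if $\frac13$ is replaced by any constant greater than $\frac12$.*

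**Remark 3.** *Theorem 2 counts agents. If the agents' divergences for each pair of states are within a factor $K$ of one another, it gives the rate $R_i^{\mathcal G}(\theta)/(3K)$ or better. For arbitrary signal structures, $\mathcal B(i)$ may omit an agent who is needed to identify the state. The next section removes this limitation.*

## V. Updates with One More Period of Recall

A rule has *recall two* if $x_{i,t}$ is a deterministic linear combination of $r_{i,t}$, $r_{i,t-1}$ and the values $x_{j,t-1},x_{j,t-2}$ for $j\in\mathcal N(i)\cup\{i\}$. Values at negative times are zero. Weights and pooling are defined as before, and Lemma 1 still applies.

Group the periods into rounds $\{2m,2m+1\}$. Write $X_i$ and $Y_i$ for the two reports of agent $i$ in a round, and put $D_i=Y_i-X_i$. An *idle* agent repeats her reports by setting $x_{i,t}=x_{i,t-2}$. If a neighbor $j$ is idle, then $D_j$ is available to $i$ in both periods of the round. In one round, agent $i$ can therefore do any one of the following:

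- *listen*, by adding the round's two values of $r_i$ to $Y_i$;
- add $\pm D_j$ to $X_i$, or to both $X_i$ and $Y_i$, for an idle neighbor $j$;
- *reset*, by replacing $X_i$ with $Y_i$.

At the start of epoch $k$ we will have $X_i=Y_i=O_i$, where $O_i$ is the sum of the $r_{j,q}$ over $j\in\mathcal A(i)$ and all earlier listening periods $q$. Everyone listens for $k$ rounds. After this, $D_i$ equals the sum $Z_i$ of agent $i$'s new log-likelihood ratios.

Next, treat the pairs $(j,i)$ with $j\in\mathcal A(i)\setminus\{i\}$ one at a time, in nondecreasing order of the distance from $j$ to $i$. Treating $(j,i)$ will add $Z_j$ to both reports of $i$ and change nothing else.

Take a shortest path $j=v_0,v_1,\dots,v_d=i$. Every other pair $(v_h,v_m)$ with $h<m$ has already been treated. For $h<d$, *displaying from $h$* means that for $m=h+1,\dots,d-1$ in turn, agent $v_m$ subtracts $D_{v_{m-1}}$ from $X_{v_m}$. Afterwards

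$$D_{v_{d-1}}=Z_{v_h}+\dots+Z_{v_{d-1}}.$$

The display is undone by the inverse moves in reverse order. The pair is treated in two steps.

1. If $d\ge2$, display from $1$, let $i$ subtract $D_{v_{d-1}}$ from both her reports, and undo the display.
2. Display from $0$, let $i$ add $D_{v_{d-1}}$ to both her reports, and undo the display.

The net effect is to add $Z_j$, and it takes at most $4n$ rounds. Each subtraction removes only blocks $Z_v$ that are present in the report, and each addition inserts only blocks that are absent. So every signal has weight $0$ or $1$ in every report, and every belief is an exact posterior.

When all pairs have been treated, everyone resets. This restores the starting condition for the next epoch.

Each epoch has at most $4n^3$ rounds without listening, and every report of $i$ during the epoch contains $O_i$. At a time $t$ in epoch $k$, at most $2k+8n^3k$ signals of each ancestor are therefore missing. Since $t\ge k(k-1)$, we obtain:

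**Theorem 3.** *On every digraph there is a rule with recall two and coefficients in $\{0,\pm1\}$ with the following property. Each $\mu_{i,t}$ is the exact Bayesian posterior given a deterministic set of signals, and this set omits at most $10n^3(\sqrt t+1)$ of the signals received by each ancestor of $i$ up to time $t$. Hence, for every signal structure, all agents are efficient, learn at rate $R_i^{\mathcal G}(\theta)$, and have the optimal error exponent.*

By Theorem 1(b), no memoryless rule achieves this even on the network $1\to2$. Two is therefore the least recall with which log-linear rules reach the benchmark on all digraphs.

## VI. Concluding Remarks

Agents without recall can use far more of a directed network's information than the rule of [1] extracts. On circles and rooted trees, each agent need lose at most her own signals, and the only obstruction to efficiency is an edge between two acyclic agents. On arbitrary digraphs, every agent can keep the signals of a third of her ancestors. With one more period of recall, she can keep those of all of them.

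Two questions remain open. The best constant in Theorem 2 lies in $[\frac13,\frac12]$, and we have not determined it. We have also not optimized the $o(t)$ term in Lemma 4, so the memoryless rules may have long transients.
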